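# How Much Can Correlation Help Model Detection in Additive Models with Longitudinal Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far within-subject correlation can improve the detection of a nonzero or nonlinear additive component when false detections must be controlled under the marginal mean model alone. Let $I_0$ and $I_1$ be the information of working independence and of generalized least squares. Against alternatives with strictly exogenous covariates, the exact asymptotic minimax power is governed by a third quantity, $\sqrt{I_0(2I_1-I_0)}$. The same formula holds for every nested pair of exogeneity patterns. It is attained without knowing the error covariance or the joint design density. When an exchangeable correlation equals $1-\delta_n$, the optimal separation rate for smoothness $r$ is $\max\{(\sqrt{\delta_n}/n)^{2r/(4r+1)},n^{-1/2}\}$. We assume fixed numbers of visits and covariates, a design density bounded above and below with uniform marginals for the tested covariate, components in a known Sobolev ball, bounded conditional fourth moments, and homoskedastic errors under the alternative.

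**Keywords:** Additive Model, Model Detection, Minimax Lower Bound, Time-Dependent Covariates

## 1. Introduction

Suppose that $n$ independent and identically distributed subjects are each observed at $m\ge2$ visits, and that

$$Y_{ij}=\mu+\sum_{l=1}^d f_l\big(X_{ij}^{(l)}\big)+\varepsilon_{ij},\qquad E(\varepsilon_{ij}\mid X_{ij})=0,\tag{1}$$

where $X_{ij}\in[0,1]^d$ and $\int_0^1f_l=0$. Wu and Xue [1] classify each $f_l$ as zero, linear or nonlinear by adding two SCAD penalties to the quadratic inference function (QIF) of [2]. They choose the QIF in order to use the within-subject correlation. Their theorems concern fixed components, so they do not say how small a component can be detected, or what the correlation contributes.

The error condition in (1) matters for both questions. It involves only the covariates of the same visit, and so it allows a response to affect later covariates. Estimating equations that mix visits can then be biased, as [3] pointed out, and [4] classified covariates by which equations remain valid. This suggests a choice between giving up the correlation and assuming strict exogeneity, $E(\varepsilon_{ij}\mid X_{i1},\dots,X_{im})=0$. We show that a detection rule can remain valid under (1) and still collect part of the gain when strict exogeneity happens to hold. We find that part exactly.

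The role of correlation in nonparametric and additive estimation was studied in [5] [6] [7]. For testing, the sharp constant in Gaussian white noise is due to Ermakov [8]; see also [9]. Additive models with independent noise are treated in [10] [11] [12]. Detection rates under correlated Gaussian noise are found in [13], and [14] gives a Sobolev separation rate for the mean function of longitudinal data.

The idea of letting unreliable information steer a valid test appears in [15] [16], and [17] studies confidence balls with auxiliary data. In [15] the information comes from other groups, and the criterion is prior expected power. In [16] it consists of fixed predictions, and the bounds are sharp up to constants. Here it is noisy, comes from the same subjects, and may be biased under the null hypothesis in a way that imitates a signal.

To our knowledge, the following contributions are new. Under the conditions of Section 2.2:

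1) We prove a lower bound, with exact constant, for all rules that are valid under one exogeneity pattern and are evaluated under a stronger one.

2) We construct a test that attains the bound.

3) We find the optimal rate when an exchangeable correlation tends to one.

Section 2 gives the test and the theorems. Section 3 evaluates the bound for the correlation matrices used in [1], and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodology and Asymptotic Properties

### 2.1. Exogeneity Patterns and a Product Score Test

We drop the index $i$ for a generic subject, and write $X=(X_1,\dots,X_m)$, $\varepsilon=(\varepsilon_1,\dots,\varepsilon_m)^\top$ and $U_j=X_j^{(1)}$. The Euclidean norm is $|\cdot|$, the $L_2[0,1]$ norm is $\|\cdot\|$, and $\mathbf I$ is an identity matrix.

Fix $q\in\{1,2\}$. We test whether $f_1$ is a polynomial of degree less than $q$. Thus $q=1$ is variable selection and $q=2$ is the detection of a linear component. Every model detection procedure yields both tests.

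A *pattern* $S$ is a list of sets with $j\in S_j\subset\{1,\dots,m\}$. A law *obeys* $S$ if

$$E(\varepsilon_j\mid X_k,\ k\in S_j)=0,\qquad j=1,\dots,m.$$

The *marginal* pattern $S_j=\{j\}$ is model (1). The *sequential* pattern has $S_j=\{1,\dots,j\}$, and the *strict* pattern has $S_j=\{1,\dots,m\}$. We write $S\subset T$ if $S_j\subset T_j$ for all $j$.

Let $\Sigma$ be a positive definite $m\times m$ matrix. For each $k$, invert the principal submatrix of $\Sigma$ indexed by $\{j:k\in S_j\}$, take the row indexed by $k$, and fill the remaining positions with zeros. Let $W_S$ be the matrix with these rows. For $S\subset T$ define

$$I_S=\operatorname{tr}W_S,\qquad J=\sqrt{I_S(2I_T-I_S)}=\sqrt{I_T^2-(I_T-I_S)^2}.\tag{2}$$

The marginal pattern gives $I_0=\sum_k1/\Sigma_{kk}$, and the strict pattern gives $I_1=\operatorname{tr}\Sigma^{-1}$.

For an integer $r\ge2$ we use the classical eigenbasis of the Sobolev space $H^r[0,1]$ [18]. It is an orthonormal basis $\phi_0=1,\phi_1,\dots$ of $L_2[0,1]$, contained in $H^r$, in which $\phi_s$ is a polynomial of degree $s$ for $s<r$. For $f\in H^r$,

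$$\|f^{(r)}\|^2=\sum_s\lambda_s\Big(\int f\phi_s\Big)^2,\qquad 0=\lambda_0=\dots=\lambda_{r-1}<\lambda_r\le\cdots,\qquad\lambda_s\sim(\pi s)^{2r}.$$

Put $\theta_s=\int f_1\phi_s$. The distance of $f_1$ from the null hypothesis is $\operatorname{dist}(f_1)=(\sum_{s\ge q}\theta_s^2)^{1/2}$.

Given a radius $R>0$ and a separation $\rho_n$, we take the weights of [8]:

$$\Lambda=\frac{(4r+1)R^2}{\rho_n^2},\quad K=\max\{s:\lambda_s<\Lambda\},\quad\omega_s=1-\frac{\lambda_s}{\Lambda},\quad w_s=\frac{\omega_s}{|\omega|}\quad(q\le s\le K).\tag{3}$$

Write $\langle x,y\rangle_w=\sum_{s=q}^Kw_sx_sy_s$ and $|x|_w^2=\langle x,x\rangle_w$.

Fit (1) by ordinary least squares, using an intercept and $\phi_1,\dots,\phi_M$ for each covariate, where $M=\lceil n^{3/10}\rceil$. Let $\hat\theta$ be the resulting estimate of $\theta=(\theta_s)_{q\le s\le K}$, and let $\hat\varepsilon_i$ be the residual vectors. Let $F_i$ be the matrix with entries $\phi_s(U_{ik})$, with rows $k\le m$ and columns $q\le s\le K$. For $m\times m$ matrices $W,W'$ put

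$$\hat\zeta_i(W)=F_i^\top W\hat\varepsilon_i,\qquad Z(W)=\sqrt n\,(\operatorname{tr}W)\,\hat\theta+\frac1{\sqrt n}\sum_i\hat\zeta_i(W),$$

$$\hat H_{ii'}=\tfrac12\big\{\langle\hat\zeta_i(W),\hat\zeta_{i'}(W')\rangle_w+\langle\hat\zeta_i(W'),\hat\zeta_{i'}(W)\rangle_w\big\},$$

$$Q(W,W')=\langle Z(W),Z(W')\rangle_w-\frac1n\sum_i\hat H_{ii},\qquad\hat V(W,W')=\frac2{n^2}\sum_{i\ne i'}\hat H_{ii'}^2.$$

Compute $\hat W_S$ and $\hat W_T$ from $\hat\Sigma=n^{-1}\sum_i\hat\varepsilon_i\hat\varepsilon_i^\top$. Let $e_k$ denote the unit vectors, put $\gamma(x)=\min\{1,(2-x)_+\}$, and set

$$D=\sum_j\sum_{k\in T_j\setminus S_j}Q(e_ke_j^\top,e_ke_j^\top),\qquad\hat W=\hat W_S+2\gamma(D/\log n)\,(\hat W_T-\hat W_S).$$

With $\Phi$ the standard normal distribution function, $0<\alpha<1$ and $z_\alpha=\Phi^{-1}(1-\alpha)$, the test is

$$\psi_n^*=\mathbf 1\Big\{Q(\hat W_S,\hat W)>z_\alpha\,\hat V(\hat W_S,\hat W)^{1/2}\Big\}.\tag{4}$$

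We set $\psi_n^*=0$ if a required inverse does not exist.

The statistic multiplies two scores, and only the first needs to be unbiased. The quantity $D$ is a specification check in the spirit of [19], which removes gross violations of $T$. Protection against violations too small to be seen comes from the product form. Combinations of squared and cross-product jackknife statistics are also used, for a different problem, with many weak instruments [20].

### 2.2. Asymptotic Properties

The numbers $m,d,r,R$ and $\kappa$ are fixed. We use the following conditions.

**(A1)** $X$ has a fixed density $p$ on $[0,1]^{md}$, bounded away from zero and infinity, and each $U_j$ is uniform on $[0,1]$.

**(A2)** $f_l\in H^r[0,1]$ and $\|f_l^{(r)}\|\le R$ for every $l$.

**(A3)** $E(|\varepsilon|^4\mid X)\le\kappa$.

**(A4)** $E(\varepsilon\varepsilon^\top\mid X)\succeq\kappa^{-1}\mathbf I$.

Condition (A1) allows dependence between covariates and between visits. For $r=2$, (A2) bounds the curvature norm penalized in [1]. Among the laws (1) that have design density $p$ and satisfy these conditions, define

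$$\mathcal H_0(S)=\{\text{laws obeying }S:\ \operatorname{dist}(f_1)=0\},$$

$$\mathcal H_1(T,\rho)=\{\text{laws obeying }T:\ \operatorname{dist}(f_1)\ge\rho,\ E(\varepsilon\varepsilon^\top\mid X)=\Sigma\}.$$

In Theorems 1 and 2 and Corollary 1, we assume that $S\subset T$, that $\Sigma$ is fixed with $\Sigma\succeq\kappa^{-1}\mathbf I$ and $3(\operatorname{tr}\Sigma)^2<\kappa$, and that

$$\Big\{\frac{\pi(2r+1)}{(4r+1)^{1+1/(2r)}R^{1/r}}\Big\}^{1/2}\,n\rho_n^{2+1/(2r)}\longrightarrow u\in(0,\infty).\tag{5}$$

In particular $\rho_n\asymp n^{-2r/(4r+1)}$.

**Theorem 1.** Suppose that tests $\psi_n$ satisfy $\limsup_n\sup_{\mathcal H_0(S)}E\psi_n\le\alpha$. Then

$$\limsup_{n\to\infty}\ \inf_{\mathcal H_1(T,\rho_n)}E\psi_n\le\Phi(Ju-z_\alpha).$$

This remains true if $p$ and $\Sigma$ are known and both hypotheses are restricted to laws with $\mu=f_2=\dots=f_d=0$, with $Y$ Gaussian given $X$, and with $E(\varepsilon\varepsilon^\top\mid X)=\Sigma$.

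**Theorem 2.** The test (4), which uses neither $p$ nor $\Sigma$, has the following properties.

a) $\sup_{\mathcal H_0(S)}|E\psi_n^*-\alpha|\to0$.

b) $\inf_{\mathcal H_1(T,\rho_n)}E\psi_n^*\to\Phi(Ju-z_\alpha)$.

c) $E\psi_n^*\to1$ along every sequence of laws that satisfy (A1)–(A4), obey $S$, and have $\operatorname{dist}(f_1)/(\rho_n\sqrt{\log n})\to\infty$.

Taking $S=T$ gives $J=I_S$. So if both hypotheses range over the marginal model, no procedure improves on the minimax power of working independence. If both are strictly exogenous, the information is $I_1$. If the level must hold under (1) and power is measured under strict exogeneity, it is $\sqrt{I_0(2I_1-I_0)}$. This lies strictly between $I_0$ and $I_1$ unless $\Sigma$ is diagonal.

An informal picture explains (2). Each frequency supplies a trusted score $x$ with information $I_S$ and an uncorrelated doubtful score $y$ with information $I_T-I_S$. Generalized least squares adds up the terms $(\sqrt{I_S}\,x+\sqrt{I_T-I_S}\,y)^2$. A null law can reproduce the excess in $y^2$, but not the excess in $x^2$ or in $xy$. Discarding $y^2$ alone reduces the squared information from $I_T^2$ to $I_T^2-(I_T-I_S)^2$.

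Theorem 1 also gives the cost of insisting on full efficiency. It covers procedures that first test for exogeneity or select their moment conditions from the data.

**Corollary 1.** If $\liminf_n\inf_{\mathcal H_1(T,\rho_n)}E\psi_n\ge\Phi(I_Tu-z_\alpha)$, then

$$\liminf_{n\to\infty}\ \sup_{\mathcal H_0(S)}E\psi_n\ge\Phi\{(I_T-J)u-z_\alpha\}.$$

Finally we let the correlation grow. For exchangeable correlation $1-\delta$, $I_1$ has order $\delta^{-1}$, while $\sqrt{I_0(2I_1-I_0)}$ has order $\delta^{-1/2}$. This square-root gain persists until the parametric rate is reached, and then it stops.

**Theorem 3.** Let $S$ be marginal and $T$ strict. Let $\Sigma=(1-\delta_n)\mathbf 1\mathbf 1^\top+\delta_n\mathbf I$ for a given sequence $\delta_n\in(0,1]$. Take $\kappa>3m^2$, omit (A4) from both hypotheses, and put

$$\rho_n^*=\max\big\{(\sqrt{\delta_n}/n)^{2r/(4r+1)},\ n^{-1/2}\big\}.$$

Then

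$$\inf_{\psi}\Big\{\sup_{\mathcal H_0(S)}E\psi+\sup_{\mathcal H_1(T,\rho_n)}E(1-\psi)\Big\}\longrightarrow\begin{cases}0&\text{if }\rho_n/\rho_n^*\to\infty,\\1&\text{if }\rho_n/\rho_n^*\to0.\end{cases}$$

The two regimes meet at $\delta_n=n^{-1/(2r)}$.

## 3. Numerical Illustration

Table 1 evaluates (2) for the compound symmetry (CS) and AR(1) matrices used in [1], with $m=5$, unit variances and $T$ strict. The entries come from the formulas, not from simulation. The last column is the bound of Corollary 1 for marginal $S$, with $\alpha=0.05$ and $\Phi(I_1u-z_\alpha)=0.95$.

**Table 1.** Information available for model detection.

| Correlation | $I_0$ | $J$, marginal $S$ | $J$, sequential $S$ | $I_1$ | Forced size |
|---|---|---|---|---|---|
| CS, 0.3 | 5 | 6.06 | 6.15 | 6.17 | 0.056 |
| AR(1), 0.3 | 5 | 5.74 | 5.78 | 5.79 | 0.053 |
| CS, 0.8 | 5 | 13.32 | 19.58 | 20.24 | 0.30 |
| AR(1), 0.8 | 5 | 12.93 | 17.86 | 19.22 | 0.28 |

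The limiting power depends on $n$ and $J$ through their product, so ratios of information are asymptotic ratios of sample sizes. Under CS with correlation 0.8 and strictly exogenous alternatives, working independence needs 2.66 times as many subjects as test (4). Both tests are valid under (1). Full efficiency would raise the factor to 4.05, but any rule achieving it has worst-case asymptotic size at least 0.30 under (1).

## 4. Concluding Remark

Under (A1)–(A4), formula (2) is the exact limit on what correlation can add to a valid test for a zero or linear component. The bound applies to penalized QIF procedures with any basis matrices and tuning parameters, whenever they control false detections.

The test (4) is tuned to $r$, $R$ and $\rho_n$, and its guarantees hold for each fixed design density. Adaptation to unknown smoothness, unequal marginal densities across visits, and a growing number of covariates are not treated here.

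## Appendix: Proofs of Theorems

The positive constants $c,C$ depend only on fixed quantities and may change from line to line. Stochastic orders refer to an arbitrary sequence of laws satisfying the stated conditions, which is how uniformity is obtained. For vectors they refer to the Euclidean norm. We first record four facts.

*The matrices $W_S$.* Let $\mathcal W_S=\{W:W_{kj}=0\text{ unless }k\in S_j\}$ and $\langle W,W'\rangle_\Sigma=\operatorname{tr}(W\Sigma W'^\top)$. By construction $W_S\in\mathcal W_S$ and

$$(W_S\Sigma)_{kj}=\mathbf 1\{k=j\}\qquad\text{whenever }k\in S_j.\tag{6}$$

Hence $\langle W_S,W\rangle_\Sigma=\operatorname{tr}W$ for all $W\in\mathcal W_S$. Since $\mathcal W_S\subset\mathcal W_T$,

$$\|W_S\|_\Sigma^2=\langle W_S,W_T\rangle_\Sigma=I_S,\qquad\|W_T\|_\Sigma^2=I_T,\qquad\|W_T-W_S\|_\Sigma^2=I_T-I_S.\tag{7}$$

In particular $0<I_S\le I_T$.

*The basis.* Let $f$ lie in the span of $\phi_0,\dots,\phi_L$, where $L\ge1$. Sobolev's inequality on an interval of length $1/L$ gives $\|f\|_\infty^2\le C(L\|f\|^2+L^{1-2r}\|f^{(r)}\|^2)\le CL\|f\|^2$. Equivalently,

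$$\sup_x\sum_{s\le L}\phi_s(x)^2\le CL.\tag{8}$$

*The design.* Bessel's inequality, applied to the bounded bivariate marginal densities, gives

$$\sum_{s\ge1}h_s^2<\infty,\qquad h_s^2:=\sum_k\sum_{(j,l)\ne(k,1)}\sum_{t\ge1}\big\{E\phi_s(U_k)\phi_t(X_j^{(l)})\big\}^2.\tag{9}$$

*The weights.* Under (5), $K\sim\Lambda^{1/(2r)}/\pi\asymp n^{2/(4r+1)}=O(n^{2/9})$. Riemann sums and (5) give

$$\sum_s\omega_s\sim\frac{2rK}{2r+1},\qquad|\omega|^2\sim\frac{4r}{4r+1}\sum_s\omega_s,\qquad\frac{4r}{4r+1}\cdot\frac{n\rho_n^2}{|\omega|}\to\sqrt2\,u.\tag{10}$$

Thus $\max_sw_s\le CK^{-1/2}$ and $n\rho_n^2\asymp\sqrt K$.

Now put $\zeta_i(W)=F_i^\top W\varepsilon_i$ and $\zeta_i^c=\zeta_i-E\zeta_i$, and define

$$\nu(W)=\sqrt n\{(\operatorname{tr}W)\theta+E\zeta_1(W)\},\qquad\xi(W)=\frac1{\sqrt n}\sum_i\zeta_i^c(W),$$

$$\mathcal U(W,W')=\frac1n\sum_{i\ne i'}\langle\zeta_i^c(W),\zeta_{i'}^c(W')\rangle_w.$$

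If the law obeys $S$ and $W\in\mathcal W_S$, then $E\zeta_1(W)=0$.

Let $z$ be the vector with entries $\phi_s(U_k)\varepsilon_j$, for $q\le s\le K$ and $k,j\le m$. Put $\Gamma=Ezz^\top$. The functions $\phi_s(x_k^{(1)})$ are orthonormal for Lebesgue measure on $[0,1]^{md}$. Conditioning on $X$ and using (A1), (A3) and (8) therefore gives

$$|z|^2\le CK|\varepsilon|^2,\qquad\Gamma\preceq C\mathbf I,\qquad\text{and, under (A4), }\ \Gamma\succeq c\mathbf I.\tag{11}$$

In particular $|Ez|\le C$ and $\operatorname{Cov}\xi(W)\preceq C\mathbf I$.

**Lemma 1.** Assume (1) and (A1)–(A3), and let $K$ be any integer sequence with $q\le K\le M$. Then $n^{-1}\sum_i|\hat\varepsilon_i-\varepsilon_i|^2=O_p(M/n)$. For fixed $W$,

$$Z(W)=\nu(W)+\xi(W)+\Delta(W)+o_p(1),\qquad E\Delta_s(W)^2\le Ch_s^2.$$

**Proof.** Write $Y_i=\mathbf B_i\beta+\mathbf r_i+\varepsilon_i$. Here $\mathbf B_i$ is the $m\times(1+dM)$ least squares design, $\beta$ contains the true coefficients, and $\mathbf r_i$ is the truncation error. By (A1) and (A2), $E\sum_i|\mathbf r_i|^2\le CnM^{-2r}\to0$.

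Let $\hat G=n^{-1}\sum_i\mathbf B_i^\top\mathbf B_i$ and $G=E\hat G$. By (A1), $c\mathbf I\preceq G\preceq C\mathbf I$. By (8), $\|\hat G-G\|_F=O_p(M/\sqrt n)$. The vector $\eta=n^{-1/2}\sum_i\mathbf B_i^\top\varepsilon_i$ has mean zero by (1) and covariance at most $C\mathbf I$, so $|\eta|=O_p(\sqrt M)$. Also

$$\Big|n^{-1/2}\sum_i\mathbf B_i^\top\mathbf r_i\Big|^2\le\|\hat G\|_{op}\sum_i|\mathbf r_i|^2=o_p(1),$$

and likewise $n^{-1/2}\sum_iF_i^\top W\mathbf r_i=o_p(1)$. Since $M^3/n\to0$,

$$\sqrt n(\hat\beta-\beta)=G^{-1}\eta+o_p(1).$$

The first claim follows from $\hat\varepsilon_i-\varepsilon_i=\mathbf r_i-\mathbf B_i(\hat\beta-\beta)$.

Let $\Pi$ be the coordinate projection with $\Pi\beta=\theta$, and put $\hat{\mathbf A}=(\operatorname{tr}W)\Pi-n^{-1}\sum_iF_i^\top W\mathbf B_i$. Substitution gives

$$Z(W)=\nu(W)+\xi(W)+\hat{\mathbf A}\sqrt n(\hat\beta-\beta)+o_p(1).$$

In $\mathbf A=E\hat{\mathbf A}$, the intercept column vanishes, and the terms $W_{kk}E\phi_s(U_k)\phi_t(U_k)$ cancel $(\operatorname{tr}W)\Pi$. Only the moments in (9) remain, so row $s$ of $\mathbf A$ has norm at most $Ch_s$. Moreover $\|\hat{\mathbf A}-\mathbf A\|_F=O_p(M/\sqrt n)$. Take $\Delta(W)=\mathbf AG^{-1}\eta$. □

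**Lemma 2.** Assume (1), (A1)–(A4), (3) and (5). Define $H_{ii'}$ as $\hat H_{ii'}$ with $\zeta$ in place of $\hat\zeta$, and put $V(W,W')=2EH_{12}^2$. For fixed nonzero $W,W'$ the following hold.

a) $V\asymp1$, and $\mathcal U(W,W')/\sqrt V\Rightarrow N(0,1)$.

b) $\hat V-V=o_p(1)$. This convergence is uniform on bounded sets of $(W,W')$.

c) If $E(\varepsilon\varepsilon^\top\mid X)=\Sigma$, then $V\to\|W\|_\Sigma^2\|W'\|_\Sigma^2+\langle W,W'\rangle_\Sigma^2$.

d) We have

$$Q(W,W')=\langle\nu(W),\nu(W')\rangle_w+\mathcal U(W,W')+O_p\big\{K^{-1/4}(|\nu(W)|_w+|\nu(W')|_w)\big\}+o_p(1).$$

**Proof.** Let the vectors $a,a'$ list the entries of $W,W'$. Then $H_{12}=z_1^\top\Omega z_2$, where

$$\Omega=\operatorname{diag}(w)\otimes\tfrac12(aa'^\top+a'a^\top),\qquad\|\Omega\|_{op}\le CK^{-1/2},\qquad\|\Omega\|_F^2=\tfrac12\{|a|^2|a'|^2+(a^\top a')^2\}.$$

By (11), $V=2\operatorname{tr}\{(\Omega\Gamma)^2\}\asymp1$ and $EH_{12}^4\le CK^2$.

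a) We use Theorem 1 of [21]. Let $H^c$ be a symmetric degenerate kernel depending on $n$, and put $\tilde H(x,y)=EH^c(z,x)H^c(z,y)$. That theorem states that $\sum_{i<i'}H^c_{ii'}$ is asymptotically normal with mean zero and variance $n^2E(H_{12}^c)^2/2$, provided that

$$\frac{E\tilde H_{12}^2+n^{-1}E(H_{12}^c)^4}{\{E(H_{12}^c)^2\}^2}\to0.$$

The law of $z$ may depend on $n$, since $z$ can be written as a function of a uniform variable.

Take $H^c_{12}=(z_1-Ez)^\top\Omega(z_2-Ez)$, so that $\mathcal U=2n^{-1}\sum_{i<i'}H^c_{ii'}$. Let $\Gamma^c=\operatorname{Cov}z$. Since $\Gamma-\Gamma^c$ has rank at most one and bounded norm,

$$2E(H^c_{12})^2=2\operatorname{tr}\{(\Omega\Gamma^c)^2\}=V+O(1/K).$$

Furthermore $E\tilde H_{12}^2=\operatorname{tr}\{(\Omega\Gamma^c)^4\}=O(1/K)$ and $E(H_{12}^c)^4\le CK^2=o(n)$. The condition holds.

b) By (8),

$$|\hat H_{ii'}-H_{ii'}|\le C\sqrt K\big(|\hat\varepsilon_i-\varepsilon_i||\hat\varepsilon_{i'}|+|\varepsilon_i||\hat\varepsilon_{i'}-\varepsilon_{i'}|\big).\tag{12}$$

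Lemma 1 gives $n^{-2}\sum_{i\ne i'}(\hat H_{ii'}-H_{ii'})^2=O_p(KM/n)=o_p(1)$. The statistic $2n^{-2}\sum_{i\ne i'}H_{ii'}^2$ has mean $(1-1/n)V$ and variance $O(K^2/n)$. This proves convergence at each $(W,W')$. Uniformity follows because $\hat V-V$ is a polynomial of degree at most four in $2m^2$ variables.

c) Here $\Gamma=\mathbf I\otimes\mathbf I_m\otimes\Sigma+\Gamma'$, where $\Gamma'$ collects the entries involving $U_k$ and $U_{k'}$ with $k\ne k'$. By (9), $\|\Gamma'\|_F\le C$, so $\|\Omega\Gamma'\|_F\to0$. Substituting the first term into $2\operatorname{tr}\{(\Omega\Gamma)^2\}$ gives the limit.

d) Insert Lemma 1 into $\langle Z(W),Z(W')\rangle_w$, and write $\Delta'=\Delta+o_p(1)$ for its whole remainder. A term $\langle\nu,\xi\rangle_w$ has mean zero and variance at most $C\sum_sw_s^2\nu_s^2\le CK^{-1/2}|\nu|_w^2$. We have $|\Delta'|_w=O_p(K^{-1/4})$, which controls $\langle\nu,\Delta'\rangle_w$ and $\langle\Delta',\Delta'\rangle_w$.

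Next, $E|\langle\xi,\Delta\rangle_w|\le C\sum_sw_sh_s\to0$, because $|w|=1$, $\max_sw_s\to0$ and $(h_s)$ is a fixed square summable sequence. Also $\langle\xi,\Delta'-\Delta\rangle_w=K^{-1/2}|\xi|\,o_p(1)=o_p(1)$.

Finally, $\langle\xi(W),\xi(W')\rangle_w=\mathcal U+n^{-1}\sum_iH^c_{ii}$. By (12), $n^{-1}\sum_i(\hat H_{ii}-H_{ii})=O_p(\sqrt{KM/n})$. Since $|Ez|\le C$ and $n^{-1}\sum_iz_i=O_p(1)$, we also have $n^{-1}\sum_i(H_{ii}-H_{ii}^c)=O_p(K^{-1/2})$. □

**Proof of Theorem 1.** We put a prior on each hypothesis and compute the limiting likelihood ratio of the two mixtures.

*Step 1: a random function.* Fix a small $\epsilon>0$. In this proof, define $\Lambda,K,\omega$ by (3) with $\rho'=(1+\epsilon)\rho_n$ and $R'=(1-\epsilon)R$. Then (5) and (10) hold with a limit $u'$ that tends to $u$ as $\epsilon\to0$.

Let $g=\sum_{s=q}^K\tau_s\chi_s\phi_s$, where the $\chi_s$ are independent standard normal and $\tau_s^2=\rho'^2\omega_s/\sum_t\omega_t$. From (10) and $\lambda_s=\Lambda(1-\omega_s)$,

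$$\sum_s\tau_s^2=\rho'^2,\qquad\sum_s\lambda_s\tau_s^2\to R'^2,\qquad n^2\sum_s\tau_s^4\to2u'^2,\qquad n\max_s\tau_s^2=O(K^{-1/2}).\tag{13}$$

The variances of $\|g\|^2/\rho_n^2$ and $\|g^{(r)}\|^2$ are $O(1/K)$. Hence the event

$$\mathcal E=\{\rho_n\le\|g\|\le2\rho',\ \|g^{(r)}\|\le R\}$$

has probability tending to one. On $\mathcal E$, (8) gives $\|g\|_\infty^2\le CK\rho_n^2\to0$.

*Step 2: two families of laws.* Put

$$\Psi_1=\Sigma W_T^\top,\qquad\Psi_0=\Sigma(W_T-W_S)^\top,\qquad P^1=T,\qquad P^0=S.$$

By (6), for $v\in\{0,1\}$ we have $(\Psi_v)_{jk}=v\mathbf 1\{j=k\}$ whenever $k\in P_j^v$. For $g\in\mathcal E$, define a law by taking $f_1=vg$, setting $\mu$ and the other components to zero, and letting

$$\varepsilon\mid X\sim N(b,\Sigma-bb^\top),\qquad b_j=\sum_{k\notin P_j^v}(\Psi_v)_{jk}\big[g(U_k)-E\{g(U_k)\mid X_{P_j^v}\}\big].$$

Here $|b|\le C\|g\|_\infty\to0$, so the law is well defined and satisfies (A3) for large $n$. It obeys $P^v$ and has $E(\varepsilon\varepsilon^\top\mid X)=\Sigma$. It therefore belongs to $\mathcal H_0(S)$ when $v=0$ and to $\mathcal H_1(T,\rho_n)$ when $v=1$. It also meets the further restrictions in the theorem.

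*Step 3: reduction to Gaussian mixtures.* Let $\mathbf g=(g(U_k))_{k\le m}$. The conditional mean of $Y$ is $\Psi_v\mathbf g-\tilde b$, where

$$\tilde b_j=\sum_{k\notin P_j^v}(\Psi_v)_{jk}E\{g(U_k)\mid X_{P_j^v}\}.$$

Compare this law with $Y\mid X\sim N(\Psi_v\mathbf g,\Sigma)$. The Kullback–Leibler divergence for $n$ subjects is at most $Cn(E|\tilde b|^2+E|b|^4)$.

On $\mathcal E$, $nE|b|^4\le Cn\|g\|_\infty^2\|g\|^2=O(K^2/n)\to0$. For $k\notin P_j^v$, the conditional density of $U_k$ given $X_{P_j^v}$ is bounded, so Bessel's inequality gives $\sum_s[E\{\phi_s(U_k)\mid X_{P_j^v}\}]^2\le C$. The prior mean of $nE|\tilde b|^2$ is therefore at most $Cn\max_s\tau_s^2\to0$.

Let $\mathbb Q_v$ be the law of the sample when $g$ has the unconditioned prior and $Y_i\mid X_i,g\sim N(\Psi_v\mathbf g_i,\Sigma)$. By Pinsker's inequality and convexity, $\mathbb Q_v$ is within $o(1)$ in total variation of the mixture of the laws of Step 2 under the prior conditioned on $\mathcal E$. It suffices to bound the power for testing $\mathbb Q_0$ against $\mathbb Q_1$.

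*Step 4: the likelihood ratio.* The design has the same law under both. Given the design, the stacked vector $(\Sigma^{-1/2}Y_i)_{i\le n}$ is $N(0,\mathbf I+N_v)$ under $\mathbb Q_v$. Here $N_v=L_v\boldsymbol\tau^2L_v^\top$, $\boldsymbol\tau=\operatorname{diag}(\tau_s)$, and $L_v$ stacks the matrices $\Sigma^{-1/2}\Psi_vF_i$. By (8) and (9),

$$n^{-1}L_v^\top L_{v'}=\iota_{vv'}\mathbf I+\Xi_{vv'},\qquad\iota_{vv'}=\operatorname{tr}(\Psi_v^\top\Sigma^{-1}\Psi_{v'}),\qquad\|\Xi_{vv'}\|_F\le C+O_p(K/\sqrt n).$$

By (7), $\iota_{11}=I_T$ and $\iota_{00}=\iota_{01}=I_T-I_S$. Now (13) gives $\|N_v\|_{op}=o_p(1)$ and

$$\operatorname{tr}(N_vN_{v'})=\|\boldsymbol\tau L_v^\top L_{v'}\boldsymbol\tau\|_F^2=2u'^2\iota_{vv'}^2+o_p(1).$$

Consequently

$$\|N_1-N_0\|_F^2=2u'^2\{I_T^2-(I_T-I_S)^2\}+o_p(1)=2u'^2J^2+o_p(1).$$

Let $x_k$ be the eigenvalues of $(\mathbf I+N_0)^{-1/2}(N_1-N_0)(\mathbf I+N_0)^{-1/2}$. Then $\max_k|x_k|\to0$ and $\sum_kx_k^2\to2u'^2J^2$ in probability. Given the design, $\log(d\mathbb Q_1/d\mathbb Q_0)$ is distributed as

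$$\frac12\sum_k\Big\{\frac{x_k}{1+x_k}\chi_k^2-\log(1+x_k)\Big\}\ \text{ under }\mathbb Q_0,\qquad\frac12\sum_k\{x_k\chi_k^2-\log(1+x_k)\}\ \text{ under }\mathbb Q_1,$$

with independent standard normal $\chi_k$. By Lyapunov's theorem, the limits are $N(-u'^2J^2/2,\,u'^2J^2)$ and $N(u'^2J^2/2,\,u'^2J^2)$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(Ju'-z_\alpha)$. Let $\epsilon\to0$. □

**Proof of Theorem 2.** Take any sequence of laws that satisfy (A1)–(A4) and obey $S$. It is enough to prove each claim along a further subsequence of any given subsequence. Put

$$a_n=\sqrt n\,|\theta|_w,\qquad b_n^2=\sum_j\sum_{k\in T_j\setminus S_j}|\nu(e_ke_j^\top)|_w^2.$$

For $W\in\mathcal W_T$,

$$\nu(W)=\sqrt n(\operatorname{tr}W)\theta+\sum_j\sum_{k\in T_j\setminus S_j}W_{kj}\,\nu(e_ke_j^\top),\tag{14}$$

and the double sum vanishes if $W\in\mathcal W_S$.

We may assume that $E\varepsilon\varepsilon^\top$ converges to a positive definite matrix and that $b_n^2/\log n\to x\in[0,\infty]$. By Lemma 1 and (A3), $\hat\Sigma$ converges in probability to the same matrix. By Lemma 2, $D=b_n^2+O_p(1+K^{-1/4}b_n)$, so $D/\log n\to x$ in probability. Hence $(\hat W_S,\hat W)$ converges in probability to a nonrandom pair $(W_1,W_2)$. By (7), $\operatorname{tr}W_2\ge\operatorname{tr}W_1>0$.

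We always have $\hat W_S\in\mathcal W_S$ and $\hat W\in\mathcal W_T$. If $x=\infty$, then $\hat W=\hat W_S$ with probability tending to one. Put $b_n'=0$ in that case and $b_n'=b_n$ otherwise, so that $b_n'=O(\sqrt{\log n})=o(K^{1/4})$.

Expand the bilinear form $Q(\hat W_S,\hat W)$ in the matrix units of $\mathcal W_S\times\mathcal W_T$, or of $\mathcal W_S\times\mathcal W_S$ when $x=\infty$. Apply Lemma 2 to each of the finitely many terms and use (14). This gives

$$Q(\hat W_S,\hat W)=(\operatorname{tr}\hat W_S)(\operatorname{tr}\hat W)\,a_n^2+O_p(a_nb_n')+\mathcal U(W_1,W_2)+o_p(1+a_n).\tag{15}$$

By Lemma 2(b), $\hat V(\hat W_S,\hat W)=V(W_1,W_2)+o_p(1)$, since the polynomial $V$ has bounded coefficients.

a) Under $\mathcal H_0(S)$ we have $a_n=0$. By (15) and Lemma 2(a), the standardized statistic converges to $N(0,1)$.

b) For every $f_1$ satisfying (A2),

$$\sum_{s=q}^K\omega_s\theta_s^2\ge\sum_{s\ge q}\Big(1-\frac{\lambda_s}\Lambda\Big)\theta_s^2\ge\operatorname{dist}(f_1)^2-\frac{\rho_n^2}{4r+1}.\tag{16}$$

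Under $\mathcal H_1(T,\rho_n)$, (10) therefore gives $\liminf a_n^2\ge\sqrt2\,u$. Also $b_n=0$, so $W_1=W_S$ and $W_2=2W_T-W_S$. By (7) and Lemma 2(c),

$$(\operatorname{tr}W_1)(\operatorname{tr}W_2)=J^2,\qquad V(W_1,W_2)\to I_S(4I_T-3I_S)+I_S^2=2J^2.$$

Pass to a subsequence on which $a_n\to a\le\infty$. If $a=\infty$, (15) shows that the power tends to one. Otherwise it tends to $\Phi(Ja^2/\sqrt2-z_\alpha)\ge\Phi(Ju-z_\alpha)$. Part (a) and Theorem 1 give the reverse inequality for the infimum.

c) By (16) and (10), $a_n^2/\log n\to\infty$. The first term of (15) then dominates the others. □

**Proof of Corollary 1.** Suppose that, along a subsequence, the worst-case size is at most some $\alpha'$ with $0<\alpha'<\Phi\{(I_T-J)u-z_\alpha\}$. The proof of Theorem 1 applies along that subsequence. It bounds the limiting worst-case power by $\Phi(Ju-z_{\alpha'})<\Phi(I_Tu-z_\alpha)$, a contradiction. □

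**Proof of Theorem 3.** Write $\delta=\delta_n$ and $t_n=\rho_n/\rho_n^*$, and now take $K=\lceil(\rho_n^*)^{-1/r}\rceil$. Then $K\to\infty$ and $K\le n^{1/4}+1$. The definition of $\rho_n^*$ gives

$$n\rho_n^{*2}\ge c\max\{1,\sqrt{K\delta}\}.\tag{17}$$

*Upper bound.* Let $t_n\to\infty$. We learn a direction from one half of the sample and test along it in the other, as in [22]. Take two disjoint groups of $n'=\lfloor n/2\rfloor$ subjects. Compute $Z'=Z(W)$ from the first, with $W=(\mathbf I-\mathbf 1\mathbf 1^\top/m)/(m-1)$. Compute $Z''=Z(\mathbf I/m)$ from the second. Both matrices have trace one. Reject when

$$\mathcal T=Z'^\top Z''/|Z'|>\sqrt{t_n},$$

with the convention $0/0=0$.

Put $\nu=\sqrt{n'}\theta$. Under (1), Lemma 1 gives $Z''=\nu+\xi''+O_p(1)$, where $\xi''$ is centered, is independent of $Z'$, and has covariance at most $C\mathbf I$. Thus $\mathcal T=Z'^\top\nu/|Z'|+O_p(1)$. Under the null hypothesis $\nu=0$, so the size tends to zero.

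Under the alternative, $\sum_{s>K}\theta_s^2\le C\rho_n^{*2}$. By (17), $|\nu|^2\ge ct_n^2\max\{1,\sqrt{K\delta}\}$ for large $n$. Strict exogeneity, the bound $W\Sigma W^\top\preceq\delta\mathbf I$ and Lemma 1 give $Z'=\nu+\xi'+O_p(1)$, where $\xi'$ is centered with covariance at most $C\delta\mathbf I$. Hence

$$Z'^\top\nu=|\nu|^2\{1+o_p(1)\},\qquad\frac{|Z'|}{|\nu|^2}\le\frac{|\nu|+O_p(1+\sqrt{K\delta})}{|\nu|^2}=O_p(1/t_n).$$

It follows that $\mathcal T>\sqrt{t_n}$ with probability tending to one.

*Lower bound.* Let $t_n\to0$, and let $p_j$ be the density of $X_j$. For $g$ with $\int g=0$, define

$$\ell_g(x)=\frac1{p(x)}\sum_{k=1}^mp_k(x_k)\,g(x_k^{(1)}).$$

Integrating $p\ell_g$ over all visits except $j$ gives $p_j(x_j)g(x_j^{(1)})$, because $Eg(U_k)=0$. So $E(\ell_g\mid X_j)=g(U_j)$ for every $j$. Also $\ell_g$ is linear in $g$, and $|\ell_g|\le C|\mathbf g|$. Consider

$$\text{null: }Y\mid X\sim N(\mathbf g-\ell_g\mathbf 1,\Sigma),\qquad\text{alternative: }Y\mid X\sim N(\mathbf g,\Sigma).$$

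The first law satisfies (1) with all components zero. The second is strictly exogenous with $f_1=g$. Both satisfy (A3) when $\|g\|_\infty$ is small. Note that $\mathbf 1^\top\Sigma^{-1}\mathbf 1\le m$ and $\Sigma^{-1}\preceq\delta^{-1}\mathbf I$. By passing to subsequences, we need only consider two cases.

CASE 1: $\rho_n^*=n^{-1/2}$. Take $g=\rho_n\phi_q$. For large $n$ the two laws belong to their hypotheses. Their Kullback–Leibler divergence for $n$ subjects is at most $Cn\rho_n^2\to0$.

CASE 2: $\rho_n^*=(\sqrt\delta/n)^{2r/(4r+1)}$. Then $K\delta\ge n^2\rho_n^{*4}$. Take $g=\tau\sum_{s=q}^K\chi_s\phi_s$ with $\tau^2=4\rho_n^2/K$. With probability tending to one, $\rho_n\le\|g\|\le3\rho_n$. On this event $\|g^{(r)}\|\le Ct_n\to0$ and $\|g\|_\infty\to0$, so the two laws belong to their hypotheses. It therefore suffices to compare the unconditioned mixtures.

Given the design, the whitened mixtures are $N(0,\mathbf I+N_v)$, with

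$$N_1=\tau^2LL^\top,\qquad N_0=\tau^2(L-L')(L-L')^\top.$$

Here $L$ stacks the matrices $\Sigma^{-1/2}F_i$, and column $s$ of $L'$ stacks the vectors $\ell_{\phi_s}(X_i)\Sigma^{-1/2}\mathbf 1$. As in Lemma 1, $\|\sum_iF_i^\top F_i\|_{op}=O_p(n)$. This gives $\|L\|_{op}^2=O_p(n/\delta)$ and, by $|\ell_g|\le C|\mathbf g|$, $\|L'\|_{op}^2=O_p(n)$.

The matrix $N_1-N_0=\tau^2(LL'^\top+L'L^\top-L'L'^\top)$ has rank at most $2K$. With $x_k$ defined as in Step 4 above,

$$\sum_kx_k^2\le\|N_1-N_0\|_F^2=O_p(K\tau^4n^2/\delta)=O_p(t_n^4)=o_p(1).$$

Thus the conditional Kullback–Leibler divergence $\frac12\sum_k\{x_k-\log(1+x_k)\}$ tends to zero in probability.

In both cases, Pinsker's inequality and bounded convergence show that the total variation distance tends to zero. The minimax sum of the two error probabilities therefore tends to one. □
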